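# Exact Fault Thresholds for Resilient Multi-Agent Actor-Critic Algorithms

Claude

*Autonomous unpublished manuscript*

Abstract— **This paper studies actor-critic learning by a reliable master and $N$ workers with private rewards, up to $f$ of which are Byzantine. Lin, Gade, Sandhu, and Liu stated that a trimmed-mean critic converges almost surely if $N>4f+2$. We show that one adversary can make that critic oscillate forever, and obtain the stated conclusion for a different critic whenever $N>3f$. Next, let $d$ be the affine dimension of the honest reward functions. If $N>(d+2)f$, a second algorithm makes the critic and the actor behave asymptotically as they would without faults, for one fixed convex combination of the honest rewards. Each worker sends at most one scalar per iteration. For a fixed policy, the almost sure rate $O(\sqrt{\log\log t/t})$ is attained under the same conditions. For $d\ge1$, no algorithm can improve either fault bound.**

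## I. Introduction

In collaborative multi-agent reinforcement learning (MARL), agents with different private rewards act in a shared environment and try to improve a common long-term return. Actor-critic methods do this by averaging the agents' critics [2], a step that a single Byzantine agent can corrupt.

Lin, Gade, Sandhu, and Liu [1] replaced the average by an entry-wise trimmed mean computed at a master. Their aim was to maximize a convex combination of the honest workers' returns. Their main theorem states that the critic and the actor converge almost surely if $N>4f+2$, even with scalar messages. The stated limit weights each entry differently, so it need not correspond to any convex combination of the returns. Moreover, Example 1 below shows that the limit need not exist.

Later works considered peer-to-peer networks. In [3], the critic approaches a neighborhood of the fault-free solution, and in [4], the policy approaches a neighborhood of a local maximizer. The authors of [5] proved that the uniform average of the honest rewards cannot be evaluated. They proposed weighted averages as the target and established consensus for a single feature. Exact convergence was recently obtained in [6], in a model where links are attacked but all agents are honest. To our knowledge, exact convergence for a fixed honest objective has not been proved with Byzantine agents and heterogeneous rewards.

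Two related lines of work are used here. In resilient optimization, convex combinations of honest objectives were proposed as the goal in [7], and oscillation under trimming was observed in [8]. In Byzantine vector agreement [9], the theorems of Helly and Tverberg supply a point in the convex hull of exact, static inputs. Our inputs are noisy and move with the policy, and the adversaries may revise theirs forever. The weights must nevertheless settle.

We make four contributions. First, we recover the critic conclusion of [1] for $N>3f$ (Theorem 1). Second, our main result gives policy-independent scalar weights, for both the critic and the actor, when $N>(d+2)f$ (Theorem 2). Third, we attain the fault-free rate for policy evaluation with any number of features (Theorem 3). Fourth, we prove that both fault bounds are necessary (Theorem 4).

## II. Distributed Reinforcement Learning

### A. Multi-Agent Markov Decision Process

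The workers $\mathcal N=\{1,\dots,N\}$ communicate only with the master. An unknown set $\mathcal H$ of at least $N-f$ workers is honest, where $f\ge1$ and $N>2f$. The other workers know the entire past and send arbitrary messages.

The state space $\mathcal S$ and the joint action space $\mathcal A=\prod_i\mathcal A^i$ are finite. Every worker observes $X_t=(s_t,a_t)$. The joint policy is $\pi_\theta(s,a)=\prod_i\pi^i_{\theta^i}(s,a^i)$ with $\theta^i\in\Theta^i$, and $P^\theta$ is the induced transition matrix on state-action pairs. Given the history $\mathcal F_t$, the pair $X_{t+1}$ has law $P^{\theta_t}(X_t,\cdot)$, and the private reward $r^i_{t+1}$ of an honest worker has mean $R^i(X_t)$. The critic is $\omega^\top\phi(s,a)$ with $\omega\in\mathbb R^K$. We write $\Phi$ for the feature matrix and $\phi_t=\phi(X_t)$.

*Assumption 1:* Each $\Theta^i$ is a compact box. Each $\pi^i_{\theta^i}$ is positive and twice continuously differentiable in $\theta^i$. Every $P^\theta$ is irreducible and aperiodic, with stationary law $\nu_\theta$.

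*Assumption 2:* The honest rewards are uniformly bounded.

*Assumption 3:* The critic and actor stepsizes $\beta_t,\gamma_t\in(0,1]$ are nonincreasing, square summable, and not summable. Also, $\gamma_t=o(\beta_t)$ and $\beta_{t+1}/\beta_t\to1$.

*Assumption 4:* $\Phi$ has full column rank, and $\mathbf 1$ is not in its range.

*Assumption 5:* The workers in a set $\mathcal L\supseteq\mathcal H$ follow the prescribed policy update. For $i\notin\mathcal L$, almost surely $\theta^i_t$ converges and $\|\theta^i_{t+1}-\theta^i_t\|=o(\beta_t)$.

These assumptions hold throughout. Assumptions 1–4 are those of [1], with boxes, second derivatives, and monotone stepsizes added. Assumption 5 concerns the adversaries' actions, which [1] leaves unspecified; a similar condition appears in [4]. It does not restrict their messages. In statements about a *fixed policy*, it is replaced by $\theta_t\equiv\theta$.

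Let $D_\theta=\mathrm{diag}(\nu_\theta)$. For a reward function $R$, define
$$
\begin{aligned}
J(\theta;R)&=\nu_\theta^\top R, & b_\theta(R)&=\Phi^\top D_\theta\big(R-J(\theta;R)\mathbf 1\big),\\
M_\theta&=\Phi^\top D_\theta(I-P^\theta)\Phi, & \omega_\theta(R)&=M_\theta^{-1}b_\theta(R).
\end{aligned}
$$
In stationarity, $v^\top M_\theta v=\frac12\mathbb E[(v^\top\phi_t-v^\top\phi_{t+1})^2]$. This is positive for $v\ne0$ by irreducibility and Assumption 4. Hence $M_\theta^{-1}$ exists, and it is bounded in $\theta$ by compactness.

The actor direction used in [1], [2] is $Z^i_{\theta_t}(X_t)\omega_t$, where
$$
Z^i_\theta(s,a)=\nabla_{\theta^i}\log\pi^i_{\theta^i}(s,a^i)\Big(\phi(s,a)-\sum_{c\in\mathcal A^i}\pi^i_{\theta^i}(s,c)\phi(s,c,a^{-i})\Big)^{\!\top}.
$$
Let $\Gamma^i$ be the projection onto $\Theta^i$, and $\hat\Gamma^i$ the projection onto its tangent cone at $\theta^i$. A fault-free team with reward $R$ has the critic $\omega_\theta(R)$ and the actor ODE
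$$
\dot\theta^i=\hat\Gamma^i[h^i(\theta;R)],\qquad h^i(\theta;R)=\mathbb E_{X\sim\nu_\theta}[Z^i_\theta(X)]\,\omega_\theta(R),\qquad i\in\mathcal L. \tag{1}
$$
The parameters outside $\mathcal L$ are frozen at their limits in (1).

### B. Resilient Learning Objectives

For a fixed policy, put $b^i=b_\theta(R^i)$. We call $\omega$ *entry-wise valid* if
$$
M_\theta\omega=\sum_{i\in\mathcal H}B^ib^i
$$
for nonnegative diagonal matrices $B^i$ that sum to $I$. This is the equation in Theorem 3 of [1]. We call $\omega$ *valid* if one can take $B^i=\alpha_iI$. In that case $\omega$ is the critic of the reward $\sum_i\alpha_iR^i$.

*Example 1:* Let $N=7$ and $f=1$, so that $N>4f+2$. There is one joint action, the states are independent uniform signs, and $\phi(s)=s$. The honest rewards are $c_is_t$ with $c=(0,0,0,1,1,1)$. In the algorithm of [1], honest worker $i$ sends
$$
\omega_t+\beta_t\big[c_i-s_t\mu^i_t+(s_ts_{t+1}-1)\omega_t\big],
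$$
where its average-reward estimate $\mu^i_t$ tends to zero. If the adversary keeps sending the largest value, the trimmed mean gives
$$
\omega_{t+1}=\omega_t+\beta_t\big[3/5+o(1)+(s_ts_{t+1}-1)\omega_t\big].
$$
The products $s_ts_{t+1}$ are independent uniform signs, so this stable linear recursion converges almost surely to $3/5$. If the adversary keeps sending the smallest value, the limit is $2/5$. By switching whenever $\omega_t$ comes within $1/20$ of the current target, the adversary prevents convergence almost surely. The gap in [1] is Lemma 4 there, which treats the attack-dependent weight matrices as having one limiting product for all starting times.

For a changing policy we use the following notion.

*Definition 1:* On a sample path, the team *learns* $R$ if $\omega_t-\omega_{\theta_t}(R)\to0$ and the interpolation of $(\theta^i_t)_{i\in\mathcal L}$ on the time scale $\sum_t\gamma_t$ is an asymptotic pseudotrajectory of (1). The latter means that, on windows of any fixed length, its distance from the solution of (1) with the same starting point tends to zero.

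*Proposition 1:* Suppose the team learns $R$.

(a) If the actor visits a compact subset of the domain of attraction of an asymptotically stable equilibrium of (1) infinitely often, it converges to that equilibrium.

(b) Suppose the policies are $C^\infty$ and the features are *exact*, meaning that for every $\theta$ the action-value function of $R$ lies in the span of $\mathbf 1$ and the columns of $\Phi$. Then $J(\theta_t;R)$ converges, and every limit point of $\theta_t$ is a stationary point of $J(\cdot\,;R)$ over $\prod_{i\in\mathcal L}\Theta^i$. If these points are isolated, $\theta_t$ converges.

*Proof:* The limit set of a bounded asymptotic pseudotrajectory is connected and internally chain transitive. It lies in any attractor whose basin it meets. If there is a strict Lyapunov function whose values at equilibria have empty interior, the limit set consists of equilibria and the function is constant on it. These facts are from [14, Sections 5–6], and they give (a).

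With exact features, the Bellman equation shows that $\Phi\omega_\theta(R)$ is the action-value function up to a constant. Thus $h^i=\nabla_{\theta^i}J$ by the policy gradient theorem [2, Theorem 3.1], and $-J$ is a strict Lyapunov function. Sard's theorem, applied on each face of the box, shows that its values at equilibria have measure zero. This gives (b). ■

The unconditional convergence to an asymptotically stable equilibrium stated in [1] cannot hold even without faults. For $R=0$, every point is an equilibrium.

### C. Communication-Efficient Actor-Critic

Our algorithms use a least-squares temporal difference critic [10]. Starting from zero, each honest worker computes
$$
\begin{cases}
\mu^i_{t+1}=(1-\beta_t)\mu^i_t+\beta_tr^i_{t+1},\\
p^i_{t+1}=(1-\beta_t)p^i_t+\beta_tr^i_{t+1}\phi_t,\\
\bar\phi_{t+1}=(1-\beta_t)\bar\phi_t+\beta_t\phi_t,\\
\hat M_{t+1}=(1-\beta_t)\hat M_t+\beta_t\phi_t(\phi_t-\phi_{t+1})^\top,
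\end{cases}\tag{2}
$$
and sets $x^i_t=p^i_t-\mu^i_t\bar\phi_t$. All these quantities are bounded.

At time $t$, the worker sends entry $k(t)=1+(t\bmod K)$ of $x^i_t$. Let $m_t\in\mathbb R^N$ collect the received messages, with missing ones set to zero. The master broadcasts a scalar $o_t$, which updates entry $k(t)$ of a common vector $y_t$ as specified in Section III. With $\dagger$ denoting the pseudoinverse, the critic and actor steps are
$$
\omega_t=\hat M_t^\dagger y_t,\qquad \theta^i_{t+1}=\Gamma^i\big(\theta^i_t+\gamma_tZ^i_{\theta_t}(X_t)\omega_t\big).\tag{3}
$$
The actor step is skipped if $\|\omega_t\|^2>\beta_t/\gamma_t$, so its length is $O(\sqrt{\beta_t\gamma_t})$. Together with Assumption 5, this gives
$$
\|\theta_{t+1}-\theta_t\|=o(\beta_t).\tag{4}
$$

The next three lemmas use standard stochastic approximation arguments to reduce learning to the behavior of $y_t$. A sequence $u_t$ is called *negligible* if $\sum_t\beta_t\|u_t\|^2<\infty$.

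*Lemma 1:* Let $e_{t+1}=(1-\beta_t)e_t+\beta_tu_t$, where $\beta_t\in(0,1]$ is any square summable, nonsummable sequence. If $u_t\to0$, then $e_t\to0$. If $u_t$ is negligible, then $e_t$ is negligible and tends to zero. The latter conclusion also holds almost surely if $u_t$ is a bounded martingale difference sequence.

*Proof:* The first claim is the Toeplitz lemma. In the other two cases we have, respectively,
$$
\|e_{t+1}\|^2\le(1-\beta_t)\|e_t\|^2+\beta_t\|u_t\|^2,\qquad
\mathbb E[\|e_{t+1}\|^2\mid\mathcal F_t]\le(1-\beta_t)\|e_t\|^2+C\beta_t^2 .
$$
The last terms are summable. By the Robbins–Siegmund theorem [11], $\|e_t\|^2$ converges and $\sum_t\beta_t\|e_t\|^2<\infty$. The limit is zero because $\sum_t\beta_t=\infty$. ■

By linearity, $e_t\to0$ also when $u_t$ is a sum of sequences of these three kinds.

*Lemma 2:* Let $g_\theta(X)$ be Lipschitz in $\theta$, with mean $\bar g_\theta$ under $\nu_\theta$. The following hold almost surely.

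(a) There are a bounded sequence $U_t$, bounded martingale differences $\xi_t$, and $\zeta_t=O(\|\theta_{t+1}-\theta_t\|)$ such that
$$
g_{\theta_t}(X_t)-\bar g_{\theta_t}=U_t-U_{t+1}+\xi_t+\zeta_t.\tag{5}
$$

(b) If $\hat g_{t+1}=(1-\beta_t)\hat g_t+\beta_t(g_{\theta_t}(X_t)+\xi'_t)$ with bounded martingale differences $\xi'_t$, then $\hat g_t-\bar g_{\theta_t}\to0$. In particular, $\hat M_t-M_{\theta_t}\to0$ and $x^i_t-b_{\theta_t}(R^i)\to0$ for $i\in\mathcal H$.

(c) If constants $c_i$ satisfy $\sum_{i\in\mathcal H}c_iR^i=0$, then $\sum_{i\in\mathcal H}c_ix^i_t$ is negligible.

*Proof:* We use the Poisson equation, as in [12]. The function $F_\theta=(I-P^\theta+\mathbf 1\nu_\theta^\top)^{-1}g_\theta$ is Lipschitz in $\theta$ and satisfies $F_\theta-P^\theta F_\theta=g_\theta-\bar g_\theta$. Part (a) follows with
$$
U_t=F_{\theta_t}(X_t),\quad \xi_t=F_{\theta_t}(X_{t+1})-(P^{\theta_t}F_{\theta_t})(X_t),\quad \zeta_t=(F_{\theta_{t+1}}-F_{\theta_t})(X_{t+1}).
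$$

For (b), the sequence $e_t=\hat g_t-\bar g_{\theta_t}+\beta_tU_t$ obeys the recursion of Lemma 1 with
$$
u_t=\xi_t+\xi'_t+\zeta_t+\beta_tU_t+\Big(\frac{\beta_{t+1}}{\beta_t}-1\Big)U_{t+1}+\frac{\bar g_{\theta_t}-\bar g_{\theta_{t+1}}}{\beta_t}.
$$
All terms after the first two tend to zero, by (4) and Assumption 3. Hence $e_t\to0$. Each line of (2) has the required form, with $g$ equal to the conditional mean of its input.

For (c), $\sum_ic_ir^i_{t+1}$ and its product with $\phi_t$ are bounded martingale differences. By Lemma 1, $\sum_ic_i\mu^i_t$ and $\sum_ic_ip^i_t$ are negligible. The claim follows since $\bar\phi_t$ is bounded and common to all workers. ■

*Lemma 3:* If $y_t-b_{\theta_t}(R^*)\to0$ almost surely for a possibly random reward function $R^*$, then the team learns $R^*$ almost surely.

*Proof:* Lemma 2(b) and the bound on $M_\theta^{-1}$ give $\omega_t-\omega_{\theta_t}(R^*)\to0$. Thus $\omega_t$ is bounded, and only finitely many actor steps are skipped.

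Let $g_\theta(X)$ be the matrix of the linear map $R\mapsto(Z^i_\theta(X)\omega_\theta(R))_{i\in\mathcal L}$. Apply (5) to this deterministic function and only then multiply by $R^*$, so that $R^*$ may depend on the future. The actor direction becomes
$$
h(\theta_t;R^*)+n_t+o(1),\qquad n_t=(U_t-U_{t+1}+\xi_t)R^*.
$$
The series $\sum_t\gamma_tn_t$ converges, by Dirichlet's test and martingale convergence. Freezing the parameters outside $\mathcal L$ changes $h$ by $o(1)$.

The Kushner–Clark theorem [13, Chapter 5] now applies on each path. It states that a recursion projected on a box, with Lipschitz drift, vanishing nonsummable stepsizes, and errors $n_t+o(1)$ such that $\sum_t\gamma_tn_t$ converges, tracks the projected ODE in the sense of Definition 1. ■

## III. Byzantine-Tolerant Algorithms

Let $I_t$ be the interval between the $(f+1)$-th smallest and the $(f+1)$-th largest entries of $m_t$. As in approximate agreement [15], it lies within the range of the honest messages. Write $\mathrm{clip}(y,I)$ for the point of $I$ nearest to $y$.

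### A. Clipping-Based Algorithm

Our first rule moves an entry only when it lies outside $I_t$:
$$
o_t=\mathrm{clip}\big(y_t^{k(t)},I_t\big),\qquad y^{k(t)}_{t+1}=o_t.\tag{6}
$$
The rule also has a *tabular version*. There it is applied, one entry per iteration, to the workers' tables of empirical mean rewards, and produces a common table $\hat R_t$. Each worker runs (2) with $\hat R_t(X_t)$ in place of its own reward and uses the resulting $x^i_t$ as $y_t$ in (3).

**Theorem 1:** Let $N>3f$.

(a) For a fixed policy, the critic generated by (6) converges almost surely to an entry-wise valid limit.

(b) With the tabular version, the team almost surely learns a reward function $R^*$ such that $\min_{i\in\mathcal H}R^i(X)\le R^*(X)\le\max_{i\in\mathcal H}R^i(X)$ for every pair $X$.

The theorem rests on a deterministic fact.

*Lemma 4:* Let $N>3f$, and suppose the honest scalar messages $m^i_n$ converge to limits $v^i$. Then the sequence $y_{n+1}=\mathrm{clip}(y_n,I_n)$ converges to a point of $[\min_{\mathcal H}v^i,\max_{\mathcal H}v^i]$.

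*Proof:* Since $|\mathcal H|\ge2f+1$, there is a number $c$ with at least $f+1$ honest limits at or below it and at least $f+1$ at or above it. Let $\eta_n=\sup_{l\ge n}\max_{i\in\mathcal H}|m^i_l-v^i|$, which decreases to zero. The left endpoint of $I_n$ is at most $c+\eta_n$, and the right endpoint is at least $c-\eta_n$. Hence
$$
\min\{y_n,c-\eta_n\}\le y_{n+1}\le\max\{y_n,c+\eta_n\}.
$$
The right side is therefore nonincreasing in $n$ and at least $c$. The left side is nondecreasing and at most $c$. So $\max\{y_n,c\}$ and $\min\{y_n,c\}$ converge, as does their sum $y_n+c$. The limit is in the stated interval because $y_{n+1}\in I_n$. ■

*Proof of Theorem 1:* Part (a) follows from Lemma 2(b) and Lemma 4, applied to each entry.

For (b), note that $\nu_\theta(X)$ is bounded away from zero. Lemma 2(b), applied to indicator functions, thus shows that every pair is visited infinitely often. The honest tables converge to $R^i$ by the martingale strong law. Lemma 4 then gives $\hat R_t\to R^*$ with the stated bounds. Consequently,
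$$
\hat R_t(X_t)=\sum_XR^*(X)\mathbb 1\{X_t=X\}+o(1).
$$
Linearity and Lemmas 1 and 2(b) yield $y_t-b_{\theta_t}(R^*)\to0$, and Lemma 3 completes the proof. ■

### B. Weight-Learning Algorithm

We now dispense with tables and obtain one weight vector for all entries and all policies. The master keeps a weighted average for each candidate honest set, and learns weights under which these averages agree.

Fix an integer $q\ge1$. For $T\subseteq\mathcal N$, let $\Delta_T$ be the set of probability vectors supported on $T$ whose entries are at most $1/q$. Let $\mathcal T$ be the family of all sets of $N-f$ workers, and fix $T_0\in\mathcal T$. For $w=(w^T)_{T\in\mathcal T}$ in $W=\prod_{T\in\mathcal T}\Delta_T$, define
$$
E_t(w)=\sum_{T,T'\in\mathcal T}\langle w^T-w^{T'},m_t\rangle^2,\qquad V_t(w)=\|w\|^2+\sum_{\tau\le t}\beta_\tau E_\tau(w).
$$
The function $V_t$ depends on the past only through the $N\times N$ matrix $\sum_{\tau\le t}\beta_\tau m_\tau m_\tau^\top$. The update is
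$$
\begin{cases}
w_t=\arg\min_{w\in W}V_t(w),\\
o_t=\mathrm{clip}\big(\langle w_t^{T_0},m_t\rangle,I_t\big),\\
y^{k(t)}_{t+1}=(1-\beta_t)y^{k(t)}_t+\beta_to_t.
\end{cases}\tag{7}
$$

**Theorem 2:** Suppose that $\{R^i:i\in\mathcal H\}$ has affine dimension at most $d$ and that $N\ge(d+2)f+q$. Then, almost surely, there are weights $\alpha_i\in[0,1/q]$ with $\sum_{i\in\mathcal H}\alpha_i=1$ such that the team running (2), (3), and (7) learns
$$
R^*=\sum_{i\in\mathcal H}\alpha_iR^i .
$$
In particular, under the conditions of Proposition 1(b), the policy converges almost surely to the set of stationary points of $\sum_{i\in\mathcal H}\alpha_iJ(\cdot\,;R^i)$.

With $q=1$, the condition is $N>(d+2)f$, and the algorithm needs to know neither $d$ nor the affine hull. The hypothesis holds, for instance, if all honest rewards are mixtures of $d+1$ unknown criteria. The weights may depend on the attack and the sample path, but they do not vary with time, the entry, or the current policy.

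The proof uses two lemmas. The first is the safe-area argument of [9] with capped weights.

*Lemma 5:* Let the points $v^i$, $i\in S$, have affine dimension at most $d$, and let $|S|\ge(d+1)f+q$. Then there is a point that belongs to $C_T=\{\sum_iw_iv^i:w\in\Delta_T\}$ for every $T\subseteq S$ with $|S\setminus T|\le f$.

*Proof:* Any $d+1$ such sets $T$ share at least $q$ indices. The average of $q$ shared points lies in each of the corresponding convex sets $C_T$. Helly's theorem in the affine hull gives the claim. ■

The second lemma adapts the follow-the-leader argument of online learning [16]. It requires no bound on the Byzantine messages.

*Lemma 6:* Let $\mathcal T$ be any family such that every set of $f$ workers is disjoint from some member of $\mathcal T$. Suppose that $V_t^*=\min_WV_t$ is bounded. Then $w_t$ converges. Moreover, if $T^*\in\mathcal T$ is contained in $\mathcal H$ and $\alpha=\lim_tw_t^{T^*}$, then $o_t-\langle\alpha,m_t\rangle$ is the sum of a negligible sequence and a sequence tending to zero.

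*Proof:* The sequence $V^*_t$ is nondecreasing, so it converges. Since $V_s(w)-\|w\|^2$ is convex and $w_s$ minimizes $V_s$ over $W$, for $t>s$ we have
$$
V^*_t\ge V_s(w_t)\ge V^*_s+\|w_t-w_s\|^2 .
$$
Thus $w_t$ is a Cauchy sequence. Also,
$$
V^*_t=V_{t-1}(w_t)+\beta_tE_t(w_t)\ge V^*_{t-1}+\beta_tE_t(w_t),
$$
so $\sum_t\beta_tE_t(w_t)<\infty$.

Some member of $\mathcal T$ avoids the $f$ largest messages, and some member avoids the $f$ smallest. Hence the interval spanned by the numbers $\langle w^T_t,m_t\rangle$ meets $I_t$, and therefore contains $o_t$. It follows that
$$
|o_t-\langle w_t^{T^*},m_t\rangle|^2\le E_t(w_t),
$$
so this difference is negligible. Finally, $\langle w_t^{T^*}-\alpha,m_t\rangle\to0$, because it involves only honest messages, which are bounded. ■

*Proof of Theorem 2:* Apply Lemma 5 to the points $R^i$ with $S=\mathcal H$. It gives a deterministic $\bar w\in W$ such that each $\bar w^T$ is supported on $T\cap\mathcal H$ and $\sum_i\bar w^T_iR^i$ is the same for all $T$. By Lemma 2(c), each sequence $\langle\bar w^T-\bar w^{T'},m_t\rangle$ is negligible. Therefore, almost surely,
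$$
\sup_tV^*_t\le\sup_tV_t(\bar w)<\infty .
$$
Take $\alpha$ from Lemma 6, and set $R^*=\sum_i\alpha_iR^i$.

Fix an entry $k$. Let $t_n=nK+k-1$ be the times at which it is sent, and let $\rho_n$ be entry $k$ of $b_{\theta_{t_n}}(R^*)$. Then $e_n=y^k_{t_n}-\rho_n$ satisfies
$$
e_{n+1}=(1-\beta_{t_n})e_n+\beta_{t_n}\Big[\big(o_{t_n}-\langle\alpha,m_{t_n}\rangle\big)+\big(\langle\alpha,m_{t_n}\rangle-\rho_n\big)+\frac{\rho_n-\rho_{n+1}}{\beta_{t_n}}\Big].
$$
The first term in the bracket is covered by Lemma 6. The second tends to zero by Lemma 2(b). The third tends to zero by (4) and the monotonicity of $\beta_t$. Monotonicity also gives $\sum_n\beta_{t_n}=\infty$, so $e_n\to0$ by Lemma 1.

Between two updates, $y^k_t$ is constant and $b_{\theta_t}(R^*)$ changes by $o(1)$. Hence $y_t-b_{\theta_t}(R^*)\to0$, and Lemma 3 applies. ■

*Remark 1:* The cap limits the adversaries' influence on the objective. Since $q\alpha_i\le1$, we have $(\alpha_i-1/|\mathcal H|)_+\le\alpha_i(1-q/|\mathcal H|)$. So $\alpha$ is within total variation distance $1-q/N$ of the uniform weights on $\mathcal H$. With $q=N-(d+2)f$, for every $\theta$,
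$$
\Big|J(\theta;R^*)-\frac1{|\mathcal H|}\sum_{i\in\mathcal H}J(\theta;R^i)\Big|\le\frac{(d+2)f}{N}\max_{i,j\in\mathcal H}\big|J(\theta;R^i)-J(\theta;R^j)\big| .
$$

The program in (7) has $\binom Nf$ blocks. For $q=1$ it can be made small through identification by enumeration [18]. List the partitions of $\mathcal N$ into $f+1$ nonempty groups cyclically. The master keeps a counter $\Lambda$, initially 1, and uses the $\Lambda$-th partition as $\mathcal T$, with its first group as $T_0$. It increases $\Lambda$ by one after each iteration in which $V^*_t>\Lambda$.

*Corollary 1:* For $q=1$, Theorem 2 also holds for this variant, which solves one convex quadratic program in $N$ variables per iteration.

*Proof:* By Tverberg's theorem [17], any $(d+1)f+1$ or more points in dimension $d$ can be split into $f+1$ groups whose convex hulls have a common point. Split the honest rewards in this way, and place the other workers arbitrarily. For this partition, Lemma 2(c) bounds $V^*_t$ as before. The partition recurs at arbitrarily large values of $\Lambda$, so the counter stops almost surely.

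From then on, $\mathcal T$ is fixed and $V^*_t\le\Lambda$. Any $f$ workers miss one of its $f+1$ groups. Lemma 6 and the rest of the proof of Theorem 2 therefore apply. ■

The counter may pass through exponentially many partitions before it stops.

### C. Fast Resilient Policy Evaluation

In the rules above, the adversaries may slow convergence by drifting slowly. For a fixed policy, this can be prevented without additional workers.

Take $\beta_t=1/(t+1)$ and $\varepsilon_n=\sqrt{2^{-n}\log n}$. For each $n\ge3$ with $2^n\ge2K$, every worker sends $x^i_{2^n}$ during the $K$ iterations after time $2^n$. Let $z^i_n$ be the vector received. The master's reply takes $K$ further iterations and replaces $y_t$.

The master lists the sets of $N-f$ workers cyclically and keeps a counter $\Lambda$, initially 1. The $\Lambda$-th set $S$ is the current committee. Let $W(S)$ be the product of the sets $\Delta_T$ over all $T\subseteq S$ with $|T|=N-2f$, and let $T_0$ be the first such $T$. Put
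$$
W_n=\Big\{w\in W(S):\Big\|\sum_i(w^T_i-w^{T'}_i)z^i_n\Big\|\le8\Lambda\varepsilon_n\ \text{ for all }T,T'\Big\}.
$$
The initial weights are arbitrary. From the second report on, the master tests whether
$$
W_n\neq\emptyset\quad\text{and}\quad\|z^i_n-z^i_{n-1}\|\le\Lambda\varepsilon_n\ \text{ for all }i\in S.\tag{8}
$$
If (8) holds, it lets $w_n$ be the Euclidean projection of $w_{n-1}$ onto $W_n$ and replies $\sum_iw^{T_0}_{n,i}z^i_n$. Otherwise it increases $\Lambda$ by one, picks any $w_n$ for the new committee, and leaves $y_t$ unchanged.

**Theorem 3:** Fix the policy, and let $\{b^i:i\in\mathcal H\}$ have affine dimension at most $d$, which is always true for $d=K$. If $N\ge(d+2)f+q$, then almost surely $\omega_t$ converges to a valid limit $\omega_\infty$ with weights at most $1/q$, and
$$
\|\omega_t-\omega_\infty\|=O\big(\sqrt{\log\log t/t}\,\big).
$$
If $N>3f$, running the rule separately on each entry with $q=1$ gives the same rate and an entry-wise valid limit.

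This is the order given by the law of the iterated logarithm for fault-free averaging. The implied constant depends on the instance, the attack, and the sample path. Each worker sends $O(K\log t)$ scalars up to time $t$.

*Proof:* The quantities in (2) are now sample means, and $\zeta_t=0$ in (5). So $t$ times each of their errors is a bounded term plus a martingale with bounded increments. Azuma's maximal inequality and the Borel–Cantelli lemma along $t=2^n$ show that these errors are $O(\sqrt{\log\log t/t})$ almost surely. In particular, there is a finite random $C$ such that $\|z^i_n-b^i\|\le C\varepsilon_n$ for all $n$ and all $i\in\mathcal H$. Note also that $1/\sqrt2\le\varepsilon_{n+1}/\varepsilon_n\le4/5$ for $n\ge3$.

Suppose that $S\subseteq\mathcal H$ and $\Lambda\ge3C$. Then the second condition in (8) holds for all $n$. Lemma 5, applied to $\{b^i:i\in S\}$, gives weights whose averages of the $z^i_n$ differ by at most $2C\varepsilon_n$. Thus the first condition holds too. Honest committees recur in the list, so the counter stops.

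Consider the final $\Lambda$ and $S$, which may include Byzantine workers, and take $n$ large. By (8), $z^i_n$ converges to some $z^i_\infty$ for each $i\in S$, and
$$
\|z^i_n-z^i_\infty\|\le\Lambda\sum_{l>n}\varepsilon_l\le4\Lambda\varepsilon_n.\tag{9}
$$
Define
$$
\delta(w)=\max_{T,T'}\Big\|\sum_i(w^T_i-w^{T'}_i)z^i_\infty\Big\|,\qquad W^*=\{w\in W(S):\delta(w)=0\}.
$$
By (9), $W^*\subseteq W_n$ and $\delta(w_n)\le16\Lambda\varepsilon_n$. Every accumulation point of $w_n$ thus lies in $W^*$, which is therefore nonempty.

Hoffman's theorem [19] states that the distance to the solution set of a feasible finite linear system is at most a constant $\kappa$ times the violation of its constraints. Since $w_{n+1}$ is the point of $W_{n+1}\supseteq W^*$ nearest to $w_n$,
$$
\|w_{n+1}-w_n\|\le\mathrm{dist}(w_n,W^*)\le16\kappa\Lambda\varepsilon_n .
$$
Hence $w_n=w_\infty+O(\varepsilon_n)$ for some $w_\infty\in W^*$.

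The replies therefore converge at rate $O(\varepsilon_n)$ to $\sum_iw^T_{\infty,i}z^i_\infty$, which is the same for every $T$. Since $|S\cap\mathcal H|\ge N-2f$, some $T$ consists of honest workers, for which $z^i_\infty=b^i$. So the limit is valid.

For large $t$, the vector $y_t$ comes from a report with $2^n\ge t/4$. Together with the rate for $\hat M_t$, this proves the bound. The last assertion is the case $d=1$, applied to each entry. ■

## IV. Optimality of the Fault Bounds

In this section, an algorithm is any protocol in which workers observe the trajectory and their own rewards and exchange messages. It may be randomized and may use unlimited memory and communication. It may know everything except the reward distributions and $\mathcal H$.

**Theorem 4:** Let $d\ge1$ and $2f<N\le(d+2)f$. Consider the instances whose honest reward functions have affine dimension at most $d$.

(a) For any $K\ge d$, no algorithm guarantees that, under a fixed policy, the honest critics converge almost surely to a common valid limit. If $N\le3f$, the same holds for entry-wise valid limits.

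(b) No algorithm guarantees that, almost surely, there are convex weights $\alpha$ on $\mathcal H$ such that every limit point of $\theta_t$ is stationary for $\sum_i\alpha_iJ(\cdot\,;R^i)$ in the honest parameters. This holds even with exact features, $C^\infty$ policies, and adversaries that follow the prescribed policy update.

Both proofs use simplex configurations of the kind found in [9]. With a master and exact inputs in $\mathbb R^K$, Helly's theorem gives a valid point once $N>(K+1)f$. Part (a), with $d=K$, shows that almost sure convergence from noisy rewards costs exactly $f$ more workers. The resulting bound is the one that [9] obtains for asynchronous agreement, although our system is synchronous and has a reliable master.

*Proof:* Let $\ell=\lceil N/f\rceil$, so that $3\le\ell\le d+2$. Split the workers into $\ell$ nonempty groups of size at most $f$.

(a) Let there be one joint action, and let the states be independent and uniform on $\{0,\dots,K\}$. Set $\phi(0)=0$ and $\phi(s)=\mathbf e_s$ for $s\ge1$, where $\mathbf e_s$ is a unit vector. A worker of *type* $v\in\mathbb R^K$ receives rewards in $\{-1,1\}$, with mean $v^\top\mathbf e_s$ in state $s\ge1$ and mean $-v^\top\mathbf 1$ in state 0. Given the states, all rewards are independent. Such a worker has $b^i=v/(K+1)$. Thus $\omega$ is valid exactly when $\tilde\omega=(K+1)M_\theta\omega$ lies in the convex hull of the honest types.

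Name the groups $G_0,\dots,G_{\ell-2}$ and $B$. Give $G_0$ the type $v_0=0$, and give $G_l$ the type $v_l=\mathbf e_l/2$ for $l\ge1$. These types are the vertices of a simplex of dimension $\ell-2\le d$. Under each of them, both reward values have probability at least $1/4$.

Suppose an algorithm has the stated guarantee. For $j\in\{0,1\}$, let $\mathbb P_j$ be the law of the execution in which all workers run the algorithm and $B$ uses rewards of type $v_j$. Any one group may be regarded as Byzantine in this execution.

Regard $G_l$ as Byzantine, where $l\ne j$. Then the limit of $\tilde\omega_t$ at a worker of $G_j$ lies in the facet opposite $v_l$. These facets have only $v_j$ in common. Now regard $B$ as Byzantine. Since honest limits agree, $\tilde\omega_t\to v_j$ at every worker outside $B$, almost surely under $\mathbb P_j$.

Next, let $B$ fabricate its rewards according to a deterministic schedule of the types $v_0$ and $v_1$. If the schedule equals $v_j$ from time $t$ on, the resulting law has density at most $3^{Nt}$ with respect to $\mathbb P_j$. Hence the outputs still converge to $v_j$ almost surely.

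Fix a worker outside $B$, and choose times $0=t_0<t_1<\cdots$ inductively. On $[t_{n-1},t_n)$, the schedule uses $v_j$ with $j=n\bmod2$. Choose $t_n$ so large that, if this type were kept forever, the worker would have
$$
\|\tilde\omega_{t_n}-v_j\|<1/8
$$
with probability at least $1-2^{-n}$. Later switches do not affect this event. By the Borel–Cantelli lemma, all but finitely many of these events occur under the full schedule. Since $\|v_0-v_1\|=1/2$, the critic almost surely fails to converge, a contradiction.

If $N\le3f$, then $\ell=3$ and the types differ in only one entry. The two notions of validity then coincide.

(b) Name the groups $G_1,\dots,G_\ell$. There is one state, and each worker has the actions $0,\dots,\ell$. For $\theta^i\in[0,1]^\ell$, worker $i$ chooses action $j\ge1$ with probability
$$
\frac{\ell+1-\|\theta^i-\mathbf e_j\|^2}{\ell(\ell+2)},
$$
and action 0 with the remaining probability. All these probabilities are positive. The reward of group $G_j$ is the number of workers that choose $j$. These $\ell$ reward functions are exact features and satisfy Assumption 4. Any $\ell-1$ of them have affine dimension at most $d$.

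Suppose the weights $\alpha$ give total mass $\lambda_j$ to $G_j$. Up to an additive constant and a positive factor, the weighted return is
$$
-\sum_{i\in\mathcal N}\sum_j\lambda_j\|\theta^i-\mathbf e_j\|^2 .
$$
It is stationary in $\theta^i$ only at $\theta^i=\lambda$.

Let all workers run the algorithm. Regarding $G_j$ as Byzantine, the guarantee forces all workers outside $G_j$ to converge almost surely to one probability vector whose $j$-th entry is zero. Since $\ell\ge3$, any two choices of $j$ leave a common honest worker. These $\ell$ vectors therefore coincide. All entries of the common vector are then zero, which is impossible for a probability vector. ■

## V. Conclusions

We have determined how many workers are needed for almost sure convergence in the master-worker model of [1]. An entry-wise valid critic is attainable exactly when $N>3f$. For honest rewards of affine dimension at most $d\ge1$, a fixed convex combination of the honest returns can be learned exactly when $N>(d+2)f$. Scalar messages suffice in both cases, and policy evaluation retains the fault-free rate.

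The master's rules are deterministic. On a complete synchronous network with $N>3f$, the workers can therefore simulate the master by agreeing on the vector of messages [20], at the cost of more communication. Sparse networks, convergence rates for the actor, and adversaries whose actions violate Assumption 5 remain to be studied.
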